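\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corol}[prop]{Corollary}
\newtheorem{defin}[prop]{Definition}
\newtheorem{hypo}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmax}{arg\,max}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\begin{document}

\title{\textbf{Hidden Convexity of Quadratically Regularized Pricing and a Sharp Threshold for Equilibria between Competing Retailers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
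We study $N$ retailers who compete in menus of multi-attribute contracts and may not serve a customer segment at a loss. Customers split between retailers according to the quadratically regularized response of Jacquet, van Ackooij, Alasseur and Gaubert, with rationality parameter $\beta$. These authors left the multi-leader case open. We prove that a pure Nash equilibrium exists whenever the costs of the retailers differ by at most $2/(\beta(N-1))$. The population and the number of attributes are arbitrary. The threshold is sharp for every $N$: above it, there are markets with three segments and no equilibrium. Strictly below it, the equilibria are exactly the stationary points with positive market shares. The proof rests on a hidden convexity: a retailer who can afford to imitate its rivals faces a problem that is convex in the \emph{squares} of its market shares. In classical nonlinear pricing, the no-loss rule can be dropped, which gives existence for asymmetric firms and multidimensional types. For electricity tariffs with inelastic consumption, an equilibrium exists for all costs and all $\beta$. Below the threshold, it is essentially unique and computable in polynomial time.
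\end{abstract}

\textbf{Keywords:} Pricing, Multi-leader-common-follower game, Quadratic regularization, Hidden convexity, Screening.

\section{Introduction}

\subsection{Context}
A retailer who designs a menu of contracts solves a bilevel problem: it announces prices, and each segment of customers then selects an offer. Jacquet, van Ackooij, Alasseur and Gaubert (2024) proposed to add a quadratic penalty to the customers' problem. The response becomes a Euclidean projection on the simplex. It is continuous, like the logit response, and it is also sparse and piecewise affine.

Two questions remain after that work. The first concerns heterogeneity. With one segment, logit pricing is concave in the market shares (Li \& Huh, 2011), but this fails with several segments (Li, Webster, Mason \& Kempf, 2019). The global method of van de Geer and den Boer (2022) is exponential in the number of segments. The lack of a convex reformulation motivated the quadratic model, yet the profit in that model was only shown to be concave on each cell of a polyhedral complex. Recent work on time-of-use tariffs accordingly uses mixed-integer solvers, or gradient methods that converge to critical points (Bulaich Mehamdi et al., 2026).

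The second question concerns competition. Jacquet et al.\ freeze the offers of the competitors. In their conclusion, they raise the problem of a Nash equilibrium between leaders, and observe that numerical methods for such games only reach stationary points (Leyffer \& Munson, 2010). Existence is already a difficulty, since very small multi-leader games can have no pure equilibrium (Pang \& Fukushima, 2005). Here, each leader chooses a whole menu under envy-freeness constraints. Its profit is a sum of products of a margin and a share, with a convex kink wherever it abandons a profitable segment. The usual existence theorems do not apply.

\subsection{Contribution}
We answer both questions for leaders who are free to choose the number of their contracts. Let $\delta$ be the largest difference between the costs of two leaders for the same contract and segment, and let
\[
\kappa=\frac{2}{\beta(N-1)}\enspace.
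\]
This is the markup that $N$ identical leaders charge to a homogeneous population. Our main result is that \emph{every market with $\delta\le\kappa$ has a pure equilibrium, while for every $\delta>\kappa$ some market has none} (Theorems~\ref{th:exist} and~\ref{th:sharp}). We assume nothing on the distribution of the customers, and no ordering or single-crossing property. Leaders may not serve a segment at a loss. This rule can be dropped when costs do not depend on the identity of the customer.

The main tool is a change of variables (Theorem~\ref{th:convex}). Consider a leader with linear shares who can copy the offers of its rivals, at a higher fee, without losing money. We show that its problem is convex in the squared shares and the share-weighted attributes. Two menus can then be interpolated so that each segment buys with the quadratic mean of its two probabilities. This mean exceeds the arithmetic mean, and the excess is filled with the copied offer.

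We draw three further consequences. First, for $\delta<\kappa$, every stationary point with positive shares is a true equilibrium (Theorem~\ref{th:stationary}). Second, for the electricity tariffs that motivated the model, equilibria exist for all costs, and one convex quadratic program computes an equilibrium when $\delta\le\kappa$ (Theorem~\ref{th:elec}). Finally, we prove a revelation principle for the original single-leader model. It bounds the profit of menus of any size by a convex program, and we give conditions under which the bound is exact (Theorem~\ref{th:revelation}).

The closest earlier results belong to the theory of competitive nonlinear pricing. For $N=2$, the quadratic response is the demand on a covered Hotelling line. In that setting, Armstrong and Vickers (2001) and Rochet and Stole (2002) showed that firms with identical costs have an explicit equilibrium, in which every product is sold at cost plus a fixed fee. This construction relies on equal costs and on the absence of adverse selection. Yang and Ye (2008) study symmetric equilibria under partial coverage. Gomes, Lozachmeur and Maestri (2022) show that pure equilibria may fail when brand loyalty varies with the type. For asymmetric firms, Monteiro and Page (2008) obtain equilibria in mixed strategies. Chade and Swinkels (2021) obtain pure equilibria, and the sufficiency of necessary conditions, for one-dimensional types and sufficient vertical differentiation. Ho (2026) describes best responses under a regularity condition on the density of valuations. To our knowledge, no earlier theorem gives pure equilibria for asymmetric firms and an arbitrary multidimensional population.

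Convexity is known for multidimensional screening with \emph{deterministic} participation (Rochet \& Chon\'e, 1998; Figalli, Kim \& McCann, 2011), where margins are not multiplied by variable shares. The idea of optimizing over shares goes back to the homogeneous case (Li \& Huh, 2011). The new step is to square the shares and to center the attributes at the rivals' menu.

Section~\ref{sec:prelim} defines the game, and Section~\ref{sec:convex} establishes the convex reformulation. Section~\ref{sec:eq} treats equilibria, and Section~\ref{sec:elec} treats electricity tariffs. Three longer proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$. The simplex of $\R^N$ is $\Delta_N$. Inequalities between vectors are componentwise. Given $\beta>0$ and $N\ge2$, we set $\tau=2/\beta$, so that $\kappa=\tau/(N-1)$. A point $x$ is \emph{stationary} for a function $F$ on a set $X$ if $F(x')\le F(x)+o(\|x'-x\|)$ as $x'\to x$ in $X$.

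\subsection{Multi-leader model}
There are $N$ leaders and $S$ segments, with weights $\rho_s>0$. A \emph{contract} consists of attributes $z\in Z$ and a fixed fee $f\in\R$. It gives utility $a_s(z)-f$ to segment $s$. When leader $i$ supplies it, the sum of this utility and of the leader's margin is the \emph{surplus} $\sigma_{is}(z)$.

\begin{hypo}
The set $Z\subset\R^H$ is nonempty, compact and convex. Each $a_s$ is affine, and each $\sigma_{is}$ is concave and continuous on $Z$.
\end{hypo}

The \emph{cost gap} is $\delta=\max_{i,j,s,z}\,(\sigma_{js}(z)-\sigma_{is}(z))$. Two special cases will be used.
\begin{enumerate}
\item \emph{Inelastic tariffs.} The vector $z$ lists energy prices, the bill is $f+\langle E_s,z\rangle$, and the supply cost is $C_{is}$. Then $a_s(z)=-\langle E_s,z\rangle$, and $\sigma_{is}=-C_{is}$ does not depend on $z$.
\item \emph{Private values.} The vector $z$ lists qualities or quantities, and $\sigma_{is}=a_s-c_i$ for a convex cost $c_i$. This is classical nonlinear pricing.
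\end{enumerate}
The general model also covers attributes, such as a proportion of green energy, whose value and cost both depend on the segment.

A \emph{menu} assigns a contract to each segment. Since the fee can be recovered from the utility, we write a menu as $x=(z_s,u_s)_{s\in[S]}\in(Z\times\R)^S$. It must be envy-free:
\begin{equation}\label{eq:ef}
u_t\ \ge\ u_s+a_t(z_s)-a_s(z_s),\qquad s,t\in[S]\enspace.
\end{equation}
Ties within a menu are thus resolved optimistically. Menus form a closed convex set $\cM$. The \emph{margin} of leader $i$ is $p_{is}(x)=\sigma_{is}(z_s)-u_s$. We set $\Sigma=\max|\sigma_{is}(z)|$ and $D=\max|a_s(z)-a_t(z)|$. Every menu satisfies $|u_s-u_t|\le D$.

Consider a profile $\bx=(x_1,\dots,x_N)$, with utilities $u_{is}$ and margins $p_{is}=p_{is}(x_i)$. Jacquet et al.\ represent the competition by its best offer to each segment. We represent every leader in this way, and apply the quadratic response to the choice of a leader:
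\[
(y_{is})_{i\in[N]}=\argmax_{y\in\Delta_N}\Big\{\sum_i u_{is}y_i-\frac1\beta\|y\|^2\Big\}=\Proj_{\Delta_N}\big((u_{is}/\tau)_{i\in[N]}\big)\enspace.
\]
Every customer buys from some leader. The profit of leader $i$ is $\pi_i(\bx)=\sum_s\rho_s\,p_{is}\,y_{is}$.

\begin{defin}
Leader $i$ is \emph{loss-free} at $\bx$ if $p_{is}\ge0$ whenever $y_{is}>0$. A profile is an \emph{equilibrium} if all leaders are loss-free, and no leader can increase its profit by moving to another menu with which it is loss-free.
\end{defin}

The rule excludes cross-subsidies between segments, a classical cause of nonexistence under adverse selection (Rothschild \& Stiglitz, 1976). With private values, a standard argument removes it.

\begin{prop}\label{prop:private}
With private values, an equilibrium is a Nash equilibrium of the game in which all menus are allowed.
\end{prop}
\begin{proof}
The margin $f-c_i(z)$ depends only on the contract. Given any deviation, withdraw its contracts of negative margin. If none remains, offer any contract of nonnegative margin. A segment whose contract is retained keeps it and yields the same profit. The profit on every other segment goes from nonpositive to nonnegative. So every deviation is dominated by a loss-free one.
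\end{proof}

\subsection{Lower response}
We fix a segment and omit its index. For a nonempty set $A\subseteq[N]$ and a leader $i$, let
\[
r^A=\frac1{|A|}\Big(\sum_{j\in A}u_j-\tau\Big),\qquad \hat r_i=\max_{A\not\ni i}r^A,\qquad r_i=r^{[N]\setminus\{i\}},\qquad g_i=u_i-r_i\enspace.
\]
Thus $r_i$ is the average utility offered by the rivals, minus $\kappa$. The next lemma restates the closed form of the response (Jacquet et al., 2024) from the viewpoint of one leader.

\begin{lemma}[Shares]\label{lem:share}
\begin{enumerate}
\item We have $y_i>0$ if and only if $u_i>\hat r_i$. For $u_i\ge\hat r_i$,
\begin{equation}\label{eq:share}
y_i=\min\Big\{1,\ \min_{A\not\ni i}\frac{|A|}{(|A|+1)\tau}\,(u_i-r^A)\Big\}\ \le\ \frac{g_i}{N\kappa}\enspace.
\end{equation}
If $y_i=0$, the maximum defining $\hat r_i$ is attained by the active set $\{j:y_j>0\}$.
\item Suppose that $g_j\ge0$ for all $j$, which is the case when all shares are positive. Then $y_i=g_i/(N\kappa)$ and $\hat r_i=r_i$ for all $i$.
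\end{enumerate}
\end{lemma}
\begin{proof}
The projection is $y_j=(u_j-\mu)_+/\tau$, where $\mu$ is determined by $\sum_jy_j=1$. Hence $r^B\le\mu$ for every $B$, with equality for the active set. If $y_i=0$, this gives $\hat r_i=\mu\ge u_i$. If $y_i>0$, it gives $\tau y_i=\min_{B\ni i}(u_i-r^B)$. Moreover, $u_i-r^{\{i\}}=\tau$, and $u_i-r^{A\cup\{i\}}=\frac{|A|}{|A|+1}(u_i-r^A)$ for $A\not\ni i$. This proves (i).

In (ii), the numbers $u_j-r^{[N]}=\frac{N-1}{N}g_j$ are nonnegative and sum to $\tau$. So $\mu=r^{[N]}$, which gives the shares. Next, $u_j\ge r^{[N]}=r_i+g_i/N\ge r_i$ for all $j$. For $A\not\ni i$, we deduce that $\sum_{j\in A}(u_j-r_i)\le\sum_{j\ne i}(u_j-r_i)=\tau$, that is, $r^A\le r_i$.
\end{proof}

In particular, $y_i$ is nonincreasing in the utilities of the rivals. When $u_i\ge\hat r_i$ and $y_i<1$, its right derivative in $u_i$ lies between $1/(2\tau)$ and $1/(N\kappa)$.

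\subsection{Blending and imitation}
\begin{lemma}[Blending]\label{lem:blend}
Let $x^1,\dots,x^k$ be menus, $\Lambda\subseteq\Delta_k$ and $\varphi:\Lambda\to\R$. For each $s$, suppose that $\lambda_s$ maximizes $\sum_l\lambda_lu^l_s-\varphi(\lambda)$ over $\Lambda$. Let $u_s$ be the maximum and $z_s=\sum_l\lambda_{sl}z^l_s$. Then $x=(z_s,u_s)_s$ is a menu, and
\[
p_{is}(x)\ge\sum_l\lambda_{sl}\,p_{is}(x^l)+\varphi(\lambda_s)\enspace.
\]
\end{lemma}
\begin{proof}
Since $a_t-a_s$ is affine, \eqref{eq:ef} for the menus $x^l$ gives $u_s+(a_t-a_s)(z_s)\le\sum_l\lambda_{sl}u^l_t-\varphi(\lambda_s)\le u_t$. The bound on the margin follows from the concavity of $\sigma_{is}$.
\end{proof}

We use four instances of this construction. The \emph{shift} $x+c$ adds the constant $c$ to all utilities. The \emph{union} $x\vee x'$ gives each segment the better of its two contracts, with ties going to $x'$. The \emph{reference menu} $x^0_i$ of leader $i$ is the average of its rivals' menus, shifted by $-\kappa$. Its utilities are $r_{is}$. The \emph{entry menu} $\hat x_i$ lets each segment choose a set $A$ of rivals, and gives it the average of their contracts shifted by $-\tau/|A|$. Its utilities are $\hat r_{is}$. In the last two menus, the margin of leader $i$ on a contract built from a set $A$ of rivals is at least
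\begin{equation}\label{eq:imit}
\frac1{|A|}\sum_{j\in A}p_{js}+\kappa-\delta\enspace.
\end{equation}
This inequality is the origin of the threshold.

\section{Hidden convexity}\label{sec:convex}

\subsection{Convex reformulation}
In this section we consider one leader and omit its index. We fix a menu $x^0=(z^0_s,r_s)_s$ and make the following assumption.

\begin{hypo}\label{hyp:m}
The margins $m_s=\sigma_s(z^0_s)-r_s$ are nonnegative.
\end{hypo}

With $g_s=u_s-r_s$, the problem of a leader with linear shares is
\begin{equation}\tag{$P$}\label{P}
\max_{x\in\cF}\ F(x):=\sum_s\rho_s\,g_s\,p_s(x),\qquad \cF=\{x\in\cM:\ g\ge0,\ p(x)\ge0\}\enspace.
\end{equation}
The set $\cF$ is compact and contains $x^0$. The constraint $g\ge0$ does not prevent the leader from abandoning segments. Indeed, let $F^+(x)=\sum_s\rho_s(g_s)_+\,p_s(x)$. For every menu $x$ such that $p_s(x)\ge0$ whenever $g_s>0$, we have
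\begin{equation}\label{eq:union}
x\vee x^0\in\cF\quad\text{and}\quad F(x\vee x^0)=F^+(x)\enspace.
\end{equation}

The function $F$ is not concave in general, because of the products $g_s\sigma_s(z_s)$. We introduce the variables
\begin{equation}\label{eq:lift}
G_s=g_s^2,\qquad \xi_s=g_s\,(z_s-z^0_s)\enspace.
\end{equation}
Let $\ell_{st}$ be the linear part of $a_t-a_s$. Let $d_{st}=r_t-r_s-(a_t-a_s)(z^0_s)$, which is nonnegative because $x^0$ is a menu. On the convex cone $\{(g,\xi):g\ge0,\ \xi\in g(Z-z_s^0)\}$, define
\[
\psi_s(g,\xi)=g\,\big(\sigma_s(z^0_s+\xi/g)-r_s\big),\qquad\psi_s(0,0)=0\enspace,
\]
and set $\Phi_s(G,\xi)=\psi_s(\sqrt G,\xi)-G$.

\begin{theorem}[Hidden convexity]\label{th:convex}
Under Assumption~\ref{hyp:m}, the map \eqref{eq:lift} sends $\cF$ onto the feasible set of
\begin{equation}\tag{$\widetilde P$}\label{CP}
\begin{aligned}
\max_{G\ge0,\ \xi}\quad&\sum_s\rho_s\,\Phi_s(G_s,\xi_s)\\
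\mathrm{s.t.}\quad& G_s+\ell_{st}(\xi_s)\le\sqrt{G_sG_t}+d_{st}\sqrt{G_s},&&s,t\in[S],\\
&\xi_s\in\sqrt{G_s}\,(Z-z^0_s),\quad\Phi_s(G_s,\xi_s)\ge0,&&s\in[S],
\end{aligned}
\end{equation}
and preserves the objective. Problem \eqref{CP} maximizes a concave function over a convex set.
\end{theorem}
\begin{proof}
Constraint \eqref{eq:ef} reads $g_s+\ell_{st}(z_s-z^0_s)\le g_t+d_{st}$. Multiplying by $g_s$ gives the first constraint of \eqref{CP}. Moreover, $\Phi_s(G_s,\xi_s)=g_sp_s(x)$. So $\cF$ is mapped into the feasible set, with the same objective.

Conversely, let $(G,\xi)$ be feasible and set $g_s=\sqrt{G_s}$. If $g_s>0$, take $z_s=z^0_s+\xi_s/g_s$, and divide the constraints of first index $s$ by $g_s$. If $g_s=0$, then $\xi_s=0$, and we take $z_s=z^0_s$. In that case \eqref{eq:ef} reduces to $0\le g_t+d_{st}$, and $p_s=m_s\ge0$. We obtain a preimage in $\cF$.

We turn to convexity. The right-hand side of the first constraint is concave in $G$, since $d_{st}\ge0$. Fix $s$, and take $(G',\xi')$ and $(G'',\xi'')$ satisfying the inclusion constraint. Let $(G,\xi)$ be their combination with weights $\alpha$ and $1-\alpha$, and let
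\[
\bar g=\alpha\sqrt{G'}+(1-\alpha)\sqrt{G''}\ \le\ \sqrt G\enspace.
\]
The set $Z-z^0_s$ is convex and contains $0$, so $\xi\in\bar g\,(Z-z^0_s)\subseteq\sqrt G\,(Z-z^0_s)$. The function $\psi_s$ is the perspective of a concave function. It is concave and positively homogeneous, hence superadditive, and $\psi_s(t,0)=tm_s$. Therefore $\psi_s(\sqrt G,\xi)\ge\psi_s(\bar g,\xi)+m_s(\sqrt G-\bar g)$, and
\begin{equation}\label{eq:concave}
\Phi_s(G,\xi)\ \ge\ \alpha\,\Phi_s(G',\xi')+(1-\alpha)\,\Phi_s(G'',\xi'')+m_s\big(\sqrt G-\bar g\big)\enspace.
\end{equation}
The last term is nonnegative, so $\Phi_s$ is concave.
\end{proof}

\begin{remark}
If $Z$ is given by linear inequalities and each $\sigma_s$ is a minimum of finitely many affine functions, then \eqref{CP} is a second-order cone program of polynomial size.
\end{remark}

\begin{corol}\label{cor:local}
Suppose that Assumption~\ref{hyp:m} holds.
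\begin{enumerate}
\item A stationary point of \eqref{P} with $g_s>0$ for all $s$ is a global maximizer.
\item If all $m_s$ are positive and all $\sigma_s$ are strictly concave, then \eqref{P} has a unique solution, and it satisfies $g_s>0$ for all $s$.
\end{enumerate}
\end{corol}
\begin{proof}
(i) Let $x$ be such a point, and suppose that $F(x')>F(x)$ for some $x'\in\cF$. Join their images by a segment. The map \eqref{eq:lift} has a smooth inverse near the image of $x$. We thus obtain points $x(\alpha)\in\cF$ with $\|x(\alpha)-x\|=O(\alpha)$ and $F(x(\alpha))\ge F(x)+\alpha(F(x')-F(x))$. This contradicts stationarity.

(ii) Let $x$ be optimal. For small $\eps>0$, the menu $x\vee(x^0+\eps)$ belongs to $\cF$. It differs from $x$ only on the segments with $g_s=0$, where it earns $\eps(m_s-\eps)>0$. So there is no such segment. Now take the midpoint of the images of two solutions. By \eqref{eq:concave}, they have the same $G$. By strict concavity, they then have the same attributes.
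\end{proof}

\subsection{Comparison with the single-leader model}
In Jacquet et al.\ (2024), the regularization acts on individual contracts. We show that their model leads to the same program when the number of contracts is free.

Let the static competition offer a menu $x^c\in\cM$, and let $x^0=x^c-\tau$. Assumption~\ref{hyp:m} now says that matching the competition would lose at most $\tau$ on each segment. The leader lists $W$ contracts $(z_w,f_w)$, with utilities $u_{sw}=a_s(z_w)-f_w$. Segment $s$ responds by
\[
(y_{s0},\dots,y_{sW})=\Proj_{\Delta_{W+1}}\big((u^c_s,u_{s1},\dots,u_{sW})/\tau\big)\enspace,
\]
and yields the profit $\Pi_s=\sum_{w\ge1}y_{sw}(\sigma_s(z_w)-u_{sw})$. Let $V_W$ be the supremum of $\sum_s\rho_s\Pi_s$ over the lists such that $\Pi_s\ge0$ for all $s$.

\begin{theorem}[Revelation principle]\label{th:revelation}
Under Assumption~\ref{hyp:m},
\[
\sup_{W}V_W\ \le\ V^*:=\max_{x\in\cF}\sum_s\rho_s\,p_s(x)\min\{1,g_s/\tau\}\ \le\ \frac1\tau\max_{\cF}F\enspace.
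\]
The first inequality is an equality if no difference $a_s-a_t$, $s\ne t$, is constant on $Z$. The second is an equality if \eqref{P} has a solution with $g\le\tau$. For inelastic tariffs, the problem defining $V^*$ is itself concave, for every $\beta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:revelation}.
\end{proof}

The supremum is approached by listing each contract many times. For a fixed $W$, the theorem provides an upper bound.

\section{Equilibria between leaders}\label{sec:eq}

\subsection{Existence}
Given a profile $\bx$, let $P_i(\bx)$ be problem \eqref{P} for leader $i$ and its reference menu $x^0_i$. We write $F_i$ and $F_i^+$ for the corresponding objectives. If $\delta\le\kappa$ and the margins of the rivals are nonnegative, then Assumption~\ref{hyp:m} holds by \eqref{eq:imit}.

The problem $P_i(\bx)$ is not the best-response problem. It overestimates the share of leader $i$ once a rival has been driven out of a segment. The next lemma shows that the error vanishes when all leaders solve their problems simultaneously.

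\begin{lemma}\label{lem:verif}
Let $\delta\le\kappa$. If $x_i$ solves $P_i(\bx)$ for every $i$, then $\bx$ is an equilibrium.
\end{lemma}
\begin{proof}
By feasibility, all $p_{is}$ and $g_{is}$ are nonnegative. Lemma~\ref{lem:share}(ii) gives $N\kappa\,\pi_i(\bx)=F_i(x_i)$ and $\hat r_{is}=r_{is}$. Let $x'$ be a loss-free deviation of leader $i$. It has a positive share exactly on the segments with $u'_s>r_{is}$, so its margin is nonnegative there. By \eqref{eq:share} and \eqref{eq:union},
\[
N\kappa\,\pi_i(x',\bx_{-i})\le F^+_i(x')=F_i(x'\vee x^0_i)\le F_i(x_i)\enspace.\qedhere
\]
\end{proof}

\begin{theorem}[Existence]\label{th:exist}
If $\delta\le\kappa$, there is an equilibrium in which all margins are nonnegative. With private values, it is a Nash equilibrium of the unrestricted game.
\end{theorem}
\begin{proof}
We construct a profile as in Lemma~\ref{lem:verif}. The second claim then follows from Proposition~\ref{prop:private}.

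\emph{Step 1: $\delta<\kappa$ and strictly concave surpluses.} Let $L=\Sigma+2D+\kappa+1$ and
\[
X_i=\{x\in\cM:\ p_{is}(x)\ge0\text{ and }u_s\ge-L\text{ for all }s\}\enspace.
\]
This set is convex and compact. It is nonempty, as it contains any one-contract menu with $\min_su_s=-L$. For $\bx\in\prod_jX_j$, the reference margins are at least $\kappa-\delta>0$. By Corollary~\ref{cor:local}(ii), $P_i(\bx)$ has a unique solution $B_i(\bx)$, and all its $g_s$ are positive.

We claim that $B_i(\bx)\in X_i$. Otherwise one of its utilities is below $-L$, so all of them are below $-L+D$. Then $p_s>D+\kappa+1$ for all $s$. Since $r_{is}\ge-L-\kappa$, we also have $g_s<D+\kappa$. A small upward shift by $\eps$ is feasible, and it changes $F_i$ by $\sum_s\rho_s\,\eps\,(p_s-g_s-\eps)>0$. This contradicts optimality.

By \eqref{eq:union}, $B_i(\bx)$ maximizes $F_i^+$ over $X_i$. If $x$ is any maximizer, then $x\vee x^0_i=B_i(\bx)$. The utilities of $B_i(\bx)$ strictly exceed those of $x_i^0$, so $x=B_i(\bx)$. Thus $B_i(\bx)$ is the unique maximizer, over a fixed compact set, of a function that is jointly continuous in the menu and in $\bx$. Hence $B_i$ is continuous. Brouwer's theorem gives a profile with $x_i=B_i(\bx)$ for all $i$.

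\emph{Step 2: the general case.} For $0<\eps<1$, the surpluses $\sigma^\eps_{is}(z)=(1-\eps)\sigma_{is}(z)-\eps\|z\|^2$ are strictly concave, with cost gap less than $\kappa$. Let $\eta_\eps=\max|\sigma^\eps_{is}(z)-\sigma_{is}(z)|$, which tends to $0$ with $\eps$. Step 1 gives bounded profiles $\bx^\eps$. Let $\bx$ be a limit point as $\eps\to0$. It satisfies $g_{is}\ge0$, $p_{is}\ge0$ and $u_{is}\ge-L$.

Let $x'$ be feasible for $P_i(\bx)$. The menu $x'-\eta_\eps$ has nonnegative margins in the perturbed market. In that market and against $\bx^\eps_{-i}$, its value $F_i^+$ is therefore at most that of $x^\eps_i$, by \eqref{eq:union}. Passing to the limit gives $F_i(x')\le F_i(x_i)$.
\end{proof}

The bound $L$ depends neither on the number of segments nor on their weights. In Appendix~\ref{app:continuum}, we use this to extend the theorem to an arbitrary distribution on a compact space of types.

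\subsection{Stationary points}
\begin{theorem}[Characterization of equilibria]\label{th:stationary}
Let $\delta<\kappa$. For a profile $\bx$, the following are equivalent:
\begin{enumerate}
\item $\bx$ is an equilibrium;
\item all shares are positive, all margins are nonnegative, and each $x_i$ is stationary for $\pi_i(\cdot,\bx_{-i})$ on the set of menus with nonnegative margins;
\item each $x_i$ solves $P_i(\bx)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). It suffices to show that the shares are positive. Suppose that leader $i$ has a zero share on some segments. By Lemma~\ref{lem:share}(i), the entry menu $\hat x_i$ may use the active set on each of them. Active rivals have nonnegative margins, so the margin of $\hat x_i$ there is at least $\kappa-\delta>0$, by \eqref{eq:imit}. For small $\eps>0$, the menu $x_i\vee(\hat x_i+\eps)$ leaves the other segments unchanged, because $u_{is}>\hat r_{is}$ on them. It earns a positive profit on the segments that were not served. This is a profitable loss-free deviation.

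(ii)$\Rightarrow$(iii). By Lemma~\ref{lem:share}(ii), all $g_{js}$ are positive, and $N\kappa\,\pi_i(\cdot,\bx_{-i})=F_i$ near $x_i$. So $x_i$ is stationary for $P_i(\bx)$, and Corollary~\ref{cor:local}(i) applies.

(iii)$\Rightarrow$(i). This is Lemma~\ref{lem:verif}.
\end{proof}

For differentiable surpluses, a solution of the leaders' joint KKT system with positive shares is therefore immune to all loss-free deviations, however large.

\subsection{Sharpness of the threshold}
The condition $\delta\le\kappa$ entered only through the estimate \eqref{eq:imit}. It nevertheless cannot be weakened.

\begin{theorem}[Nonexistence]\label{th:sharp}
For all $N\ge2$, $\beta>0$ and $\delta>\kappa$, there is a market with cost gap $\delta$ and no equilibrium. It has three segments, one attribute and affine surpluses.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In this market, the weak leader can reach one group of customers only by conceding utility to another group, so that entry has a fixed cost. If it enters, its rivals improve their offers and entry ceases to pay. If it stays out, they do not, and entry pays.

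\begin{remark}
The proof only uses deviations whose margins are all nonnegative. So $\kappa$ is also the exact threshold for the ordinary Nash game in which leader $i$ has the fixed strategy set $\{x\in\cM:p_{is}(x)\ge0\text{ for all }s\}$.
\end{remark}

\section{Application to Electricity Pricing}\label{sec:elec}
We now consider inelastic tariffs. Each $\sigma_{is}$ is a constant, and we take for $Z$ a polytope of admissible energy prices. The costs $C_{is}$ are arbitrary, and need not be linear in the billed consumption. Profits depend only on utilities. The utility vectors of menus form a polyhedron $K\subseteq\R^S$, the projection of $\cM$. Consider the quadratic program
\begin{equation}\tag{$Q$}\label{Q}
\begin{aligned}
\max_{x_1,\dots,x_N\in\cM}\quad&\sum_s\rho_s\Big[\sum_i(\sigma_{is}-\kappa)u_{is}-\sum_iu_{is}^2+\frac1{N-1}\sum_{i<j}u_{is}u_{js}\Big]\\
\mathrm{s.t.}\quad&u_{is}\le\sigma_{is},\qquad i\in[N],\ s\in[S]\enspace.
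\end{aligned}
\end{equation}

\begin{theorem}[Inelastic tariffs]\label{th:elec}
\begin{enumerate}
\item An equilibrium exists for all costs and all $\beta>0$.
\item The objective of \eqref{Q} is strictly concave in the utilities. If $\delta\le\kappa$, every solution of \eqref{Q} is an equilibrium. For rational data, one can be computed exactly in polynomial time.
\item If $\delta<\kappa$, every equilibrium solves \eqref{Q}. The equilibrium bills, shares and profits are then unique.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix the rivals of leader $i$. The entry menu shows that $\hat r_i=(\hat r_{is})_s$ belongs to $K$. Let
\[
K_i=\{u\in K:\ \hat r_{is}\le u_s\le\max(\sigma_{is},\hat r_{is})\text{ for all }s\}\enspace.
\]
This polytope contains $\hat r_i$, and all its points are loss-free. If $u\in K$ is loss-free, then $\max(u,\hat r_i)$ belongs to $K_i$ and has the same profit. It therefore suffices to maximize over $K_i$.

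On $K_i$, the profit is concave. If $\sigma_{is}\le\hat r_{is}$, the term of segment $s$ vanishes. Otherwise $\sigma_{is}-u_s\ge0$, and multiplying \eqref{eq:share} by this factor gives a minimum of concave quadratic functions of $u_s$.

The rivals affect only the right-hand sides of the inequalities defining $K_i$, and $K_i$ is never empty. By the error bound of Hoffman (1952), $K_i$ depends continuously on their utilities in the Hausdorff metric. The set of maximizers is thus nonempty, convex, compact and upper semicontinuous.

Let $L'=\Sigma+D+2\tau\sum_t\rho_t/\min_t\rho_t$, and suppose that the utilities of the rivals lie in $[-L',L']$. Every $u\in K_i$ satisfies $u\le L'$. Suppose that $u_s<-L'$ for some $s$. Then all margins exceed $2\tau\sum_t\rho_t/\min_t\rho_t$, and the share on segment $s$ is less than $1$. A small upward shift stays in $K_i$, and it raises the profit at a rate of at least $\rho_sp_{is}/(2\tau)-\sum_t\rho_t>0$. Hence all maximizers lie in $[-L',L']^S$. Kakutani's theorem on $(K\cap[-L',L']^S)^N$ gives an equilibrium.

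(ii) For each segment, the Hessian of the bracket in \eqref{Q} has eigenvalues $-1$ and $-2-\frac1{N-1}$. The derivative of the objective with respect to $u_{is}$ is $\rho_s(p_{is}-g_{is})$, which is also the derivative of $F_i$. So the objective is a potential for the functions $F_i$, in the sense of Monderer and Shapley (1996). It is smooth and concave, and the feasible set is a product of convex sets. Therefore $\bx$ solves \eqref{Q} if and only if each $x_i$ maximizes $F_i$ over $\{x\in\cM:u\le\sigma_i\}$.

If a menu in this set has $g_s<0$, then $u_s<r_{is}\le\sigma_{is}$ by \eqref{eq:imit}, so the term $g_sp_s$ is negative. The union with $x_i^0$ is then strictly better. Hence $\bx$ solves \eqref{Q} if and only if each $x_i$ solves $P_i(\bx)$, and Lemma~\ref{lem:verif} applies. Finally, \eqref{Q} has polynomial size, and convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov, Tarasov \& Khachiyan, 1980).

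(iii) This follows from the last equivalence, Theorem~\ref{th:stationary} and strict concavity.
\end{proof}

\begin{remark}
Above the threshold, the equilibrium in (i) may involve limit pricing: a leader may list a contract below its own cost, which no customer buys. Part (i) also shows that the nonexistence in Theorem~\ref{th:sharp} requires an attribute that changes the surplus.
\end{remark}

\section{Conclusion}
With free menus, the quadratic response admits a market-share transformation for heterogeneous populations. The transformation applies as long as a retailer can afford to imitate its rivals, and the same condition gives the exact cost gap up to which pure equilibria are guaranteed.

Some questions are left open. Outside the inelastic case, our equilibrium comes from Brouwer's theorem, and we prove neither uniqueness nor polynomial-time computability. The market of Theorem~\ref{th:sharp} has segment-dependent costs, so the threshold for private values may be larger than $\kappa$. Finally, our arguments need a common $\beta$, an unconstrained fixed fee and no cap on the number of contracts.

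\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, M., \& Vickers, J. (2001). Competitive price discrimination. \emph{RAND Journal of Economics}, 32.
\item Armstrong, M., \& Vickers, J. (2018). Multiproduct pricing made simple. \emph{Journal of Political Economy}, 126.
\item Bulaich Mehamdi, A., van Ackooij, W., Brotcorne, L., Gaubert, S., \& Jacquet, Q. (2026). Joint design of time-of-use schedules and price levels: a bilevel model with client participation and load flexibility. arXiv:2609.15496.
\item Chade, H., \& Swinkels, J. (2021). Screening in vertical oligopolies. \emph{Econometrica}, 89.
\item Figalli, A., Kim, Y.-H., \& McCann, R. J. (2011). When is multidimensional screening a convex program? \emph{Journal of Economic Theory}, 146.
\item Gomes, R., Lozachmeur, J.-M., \& Maestri, L. (2022). Nonlinear pricing in oligopoly: how brand preferences shape market outcomes. TSE Working Paper 1326.
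\item Ho, Y.-T. (2026). Screening under competition. arXiv:2606.22720.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49.
\item Jacquet, Q., van Ackooij, W., Alasseur, C., \& Gaubert, S. (2024). Quadratic regularization of bilevel pricing problems and application to electricity retail markets. \emph{European Journal of Operational Research}, 313. arXiv:2110.02765.
\item Kozlov, M. K., Tarasov, S. P., \& Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20.
\item Leyffer, S., \& Munson, T. (2010). Solving multi-leader-common-follower games. \emph{Optimization Methods and Software}, 25.
\item Li, H., \& Huh, W. T. (2011). Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. \emph{Manufacturing \& Service Operations Management}, 13.
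\item Li, H., Webster, S., Mason, N., \& Kempf, K. (2019). Product-line pricing under discrete mixed multinomial logit demand. \emph{Manufacturing \& Service Operations Management}, 21.
\item Monderer, D., \& Shapley, L. S. (1996). Potential games. \emph{Games and Economic Behavior}, 14.
\item Monteiro, P. K., \& Page, F. H. (2008). Catalog competition and Nash equilibrium in nonlinear pricing games. \emph{Economic Theory}, 34.
\item Pang, J.-S., \& Fukushima, M. (2005). Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. \emph{Computational Management Science}, 2.
\item Rochet, J.-C., \& Chon\'e, P. (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica}, 66.
\item Rochet, J.-C., \& Stole, L. A. (2002). Nonlinear pricing with random participation. \emph{Review of Economic Studies}, 69.
\item Rothschild, M., \& Stiglitz, J. (1976). Equilibrium in competitive insurance markets. \emph{Quarterly Journal of Economics}, 90.
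\item van de Geer, R., \& den Boer, A. V. (2022). Price optimization under the finite-mixture logit model. \emph{Management Science}, 68.
\item Yang, H., \& Ye, L. (2008). Nonlinear pricing, market coverage, and competition. \emph{Theoretical Economics}, 3.
\end{list}}

\appendix

\section{Proof of Theorem~\ref{th:revelation}}\label{app:revelation}
The second inequality and its equality case are immediate. For inelastic tariffs, $p_s=m_s-g_s\ge0$ on $\cF$, so $p_s\min\{1,g_s/\tau\}$ is a minimum of two concave functions. It remains to compare $\sup_WV_W$ with $V^*$. We use the fact that the customers' problem is homogeneous as long as the competition keeps a positive share. Homogeneity of this kind is exploited for linear multiproduct pricing by Armstrong and Vickers (2018).

\paragraph{Upper bound.} Fix a list of $W$ contracts with $\Pi_s\ge0$ for all $s$. For $y\in\R^W_{\ge0}$, write $|y|=\sum_wy_w$. Let
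\[
\gamma_{sw}=u_{sw}-r_s,\qquad Y=\{y\ge0:|y|\le1\},\qquad n(y)=\sqrt{\|y\|^2+|y|^2}\enspace.
\]
After eliminating $y_{s0}=1-|y|$, the response $y_s=(y_{sw})_{w\ge1}$ maximizes $\langle\gamma_s,y\rangle-\frac\tau2n(y)^2$ over $Y$. Set
\[
n_s=n(y_s),\qquad\lambda_s=\frac{y_s}{\min\{1,n_s\}},\qquad\varphi(\lambda)=\frac\tau2\big(n(\lambda)^2-1\big)_+\enspace,
\]
with $\lambda_s=0$ if $y_s=0$. Then $\lambda_s\in Y$, since $|y_s|\le\min\{1,n_s\}$. We claim that $\lambda_s$ maximizes $\langle\gamma_s,\lambda\rangle-\varphi(\lambda)$ over $Y$, and that the maximum $g_s$ satisfies $\min\{1,g_s/\tau\}=\min\{1,n_s\}$.

Suppose that $n_s<1$. Then $|y_s|<1$, so by concavity $y_s$ is optimal over the whole orthant. Optimality along its own ray gives $\langle\gamma_s,y_s\rangle=\tau n_s^2$. Comparison with the ray through any $\lambda\ge0$ then gives $\langle\gamma_s,\lambda\rangle\le\tau n_s\,n(\lambda)$. Since $n_s(t-1)\le\frac12(t^2-1)$ for $t\ge1$, we obtain $\langle\gamma_s,\lambda\rangle-\varphi(\lambda)\le\tau n_s$, with equality at $\lambda_s$.

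Suppose that $n_s\ge1$. We have $\varphi(\lambda)\ge\frac\tau2(n(\lambda)^2-1)$, with equality at $\lambda_s=y_s$, so $\lambda_s$ is a maximizer. Scaling $y_s$ down is feasible, hence $\langle\gamma_s,y_s\rangle\ge\tau n_s^2$ and $g_s\ge\frac\tau2(n_s^2+1)\ge\tau$. This proves the claim.

View each contract as a menu that assigns it to all segments. Apply Lemma~\ref{lem:blend} to these $W$ menus, with weights $\lambda$, and to $x^0$, with weight $1-|\lambda|$. We obtain a menu $x$ with utilities $r_s+g_s$. Since $m_s\ge0$ and $\varphi\ge0$, its margins satisfy $p_s(x)\ge\Pi_s/\min\{1,n_s\}$ if $y_s\neq0$, and $p_s(x)=m_s$ otherwise. Thus $x\in\cF$, and $p_s(x)\min\{1,g_s/\tau\}\ge\Pi_s$ for all $s$.

\paragraph{Equality.} Let $z^*$ lie in the relative interior of $Z$, and offer each $z\in Z$ at the fee $c\|z-z^*\|^2$. For large $c$, every segment has a unique choice, in the relative interior. If no $a_s-a_t$ is constant on $Z$, these choices are distinct. They form a menu $x^\circ$ in which \eqref{eq:ef} is strict for all $s\ne t$.

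Let $x$ attain $V^*$. The menu $(1-\eta)x+\eta x^\circ$ is also strictly envy-free, and a downward shift of size $O(\eta)$ makes its margins nonnegative. List each of its contracts $k$ times. The threshold $\mu$ of segment $s$, as in the proof of Lemma~\ref{lem:share}, is at least $u_s-\tau/k$. So for large $k$, the segment buys from the leader only copies of its own contract. Their total probability maximizes $qg_s-\frac\tau2(1+\frac1k)q^2$ over $q\in[0,1]$, and equals $\min\{1,\frac{k}{(k+1)\tau}(g_s)_+\}$. Letting $k\to\infty$ and then $\eta\to0$, the profit tends to $V^*$.\qed

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
Let $\gamma=\delta/\kappa-1>0$, $\theta=\gamma/(1+\gamma)$, $M=4\tau$ and $Z=[-M,M]$. For small $\eps>0$, set $b=\theta\eps$ and consider the following market, whose cost gap is $\delta$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Segment $s$&$\rho_s$&$a_s(z)$&$\sigma_{1s}(z)$&$\sigma_{js}(z)$, $j\ge2$\\
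\hline
1&$1$&$z$&$\kappa+b/2$&$\kappa$\\
2&$\eps^2$&$0$&$\gamma z-\delta$&$\gamma z$\\
3&$\eps^2$&$0$&$1/\eps$&$1/\eps$\\
\hline
\end{tabular}
\end{center}
We suppose that equilibria exist along a sequence $\eps\to0$ and derive a contradiction. Implicit constants depend only on $N$, $\beta$ and $\delta$.

\paragraph{Reduction.} We call segments 2 and 3 the \emph{twins}. In any menu they receive the same utility $w$, and so they have the same shares. Let $v$ be the utility of segment 1. Constraint \eqref{eq:ef} reads $z_2,z_3\le v-w\le z_1$. Hence the pair $(v,w)$ is achievable if and only if $|v-w|\le M$. Among the attributes, only $z_2$ affects the profit, and $z_2=v-w$ is optimal. We therefore identify strategies with pairs $(v,w)$.

The margin of leader $i$ on segment 2 is $(1+\gamma)(\omega_i(v)-w)$, where
\[
\omega_1(v)=\theta v-\kappa,\qquad\omega_j(v)=\theta v\quad(j\ge2)\enspace.
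\]
Its profit on the twins is its share of them multiplied by
\[
q_i=\eps+\eps^2\big[(1+\gamma)(\omega_i(v)-w)-w\big]\enspace.
\]
For any $v\le\sigma_{i1}$, the \emph{safe} strategy $(v,v-M)$ has nonnegative margins on all segments, because $(1-\theta)v+\kappa\le M$.

\paragraph{Step 1: $v_i\to0$ for all $i$.} Let $t=-\max_iv_i$. The leader with the highest $v_i$ serves segment 1, so $t\ge-\kappa-b/2$. A leader who serves a segment offers it a utility within $\tau$ of the best one. A leader who serves the twins thus has $|v_i|,|w_i|\le|t|+O(1)$, and earns $O(\eps(1+|t|))$ from them. Safe strategies earn a nonnegative profit on the twins. Consequently, no leader can raise its profit on segment 1 by more than $O(\eps(1+|t|))$ by moving to some $v\le\sigma_{i1}$.

Some leader has at most half of segment 1, and earns at most $t_+/2+O(1)$ there. If $t\ge\tau$, it could take the whole segment with $v=\tau-t$ and earn $t-O(1)$. Hence $t=O(1)$.

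Let $\tilde v_i=\max(v_i,-t-\tau)$. This truncation leaves the shares and profits on segment 1 unchanged, and can only lower the share of a deviation. The vectors $\tilde v$ are bounded. Each of their limit points is an equilibrium of the one-segment market in which all surpluses equal $\kappa$. By Theorem~\ref{th:elec}(iii), that market has the single equilibrium utility vector $0$. So $\tilde v\to0$ and $t\to0$. The truncation is then eventually inactive, and $v\to0$.

\paragraph{Step 2: local description.} We now have $w_i=O(1)$ and $q_i=\eps+O(\eps^2)$, and the partial derivatives of $q_i$ are $O(\eps^2)$. By Lemma~\ref{lem:share}, the profit on the twins is strictly increasing in $w_i$ wherever the share lies in $(0,1)$. A leader with such a share must therefore play $w_i=\omega_i(v_i)$.

The leader with the highest $w_i$ serves the twins, so $\max_iw_i\le o(1)$. On the twins, every entry level $\hat r_j$ is then at most $-\kappa+o(1)$. A leader $j\ge2$ can thus earn a positive profit on them by playing $(v_j,\omega_j(v_j))$. It follows that every leader $j\ge2$ serves the twins, and $w_j\le\theta v_j$.

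From now on, all profits are multiplied by $N\kappa$. Let $\bar v_{-i}$ be the average of the $v_j$ over $j\ne i$. Near $0$, leader $i$ earns $(\sigma_{i1}-v_i)(\kappa+v_i-\bar v_{-i})$ on segment 1. Changing $v_i$ by a small $h$ changes this amount by
\[
-e_ih-h^2,\qquad\text{where }e_i=2v_i-\bar v_{-i}+\kappa-\sigma_{i1}\enspace.
\]
Let $d=v_1-\bar v_{-1}$, and let $\bar e$ be the average of $e_2,\dots,e_N$. From $2v_i-\bar v_{-i}=\frac{2N-1}{N-1}v_i-\frac1{N-1}\sum_jv_j$, we obtain
\begin{equation}\label{eq:d}
d=\nu\,\big(e_1-\bar e+b/2\big),\qquad\nu=\frac{N-1}{2N-1}<\frac12\enspace.
\end{equation}

\paragraph{Step 3: leader 1 cannot serve the twins.} Suppose that it does. All shares of the twins then lie in $(0,1)$, so $w_i=\omega_i(v_i)$ for every $i$. Each leader can move in both directions along the line $w=\omega_i(v)$. Along this line, its profit on the twins has derivative $\theta q_i+O(\eps^2)=b+O(\eps^2)$. Hence $e_i=b+O(\eps^2)$ for all $i$, and \eqref{eq:d} gives $d=\nu b/2+O(\eps^2)$.

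Leader 1 earns $q_1\theta d=\nu b^2/2+O(\eps^3)$ on the twins. If it moves to the safe strategy with $v=v_1-b/2$, it loses at most this amount, and it gains $b^2/4+O(\eps^3)$ on segment 1. The net gain is at least $(1-2\nu)b^2/4-O(\eps^3)>0$, a contradiction.

\paragraph{Step 4: leader 1 cannot stay out.} Suppose that it does not serve the twins. Safe strategies let it vary $v_1$ without any loss on them, so $e_1=0$. A leader $j\ge2$ can move to $(v_j-h,\,w_j-\theta h)$ for small $h>0$. This pair is achievable, since $v_j-w_j\ge(1-\theta)v_j>-M$. None of its margins decreases, and its share of the twins falls by at most $\theta h/(N\kappa)$. Hence $e_j\le\theta q_j=b+O(\eps^2)$, and \eqref{eq:d} gives $d\ge-\nu b/2-O(\eps^2)$.

Let leader 1 move to $v=v_1+b/2$ and $w=\omega_1(v)$. It loses $b^2/4$ on segment 1. Since $w_j\le\theta v_j$, its share of the twins is at least what it would be against the utilities $\theta v_j$. By Lemma~\ref{lem:share}(ii), that share is $\theta(d+b/2)/(N\kappa)$. So it earns at least $(1-\nu)b^2/2-O(\eps^3)$ on the twins. The net gain is again at least $(1-2\nu)b^2/4-O(\eps^3)>0$.

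Both cases are impossible, so there is no equilibrium for small $\eps$.\qed

\section{Continuous populations}\label{app:continuum}
Let the type $s$ range over a compact metric space $T$, with a probability measure $\rho$ of full support. Suppose that $a_s(z)$ and $\sigma_{is}(z)$ are continuous in $(s,z)$, and respectively affine and concave in $z$. A strategy is now a \emph{catalog}, that is, a nonempty compact set of contracts. The utility $u_s$ is the largest one available in the catalog, and $p_{is}$ is the largest margin among the contracts attaining it. Then $u$ is continuous, and $p_i$ is bounded and upper semicontinuous. Profits are integrals against $\rho$, and equilibria are defined as before. Proposition~\ref{prop:private} holds with the same proof.

\begin{theorem}
Theorem~\ref{th:exist} holds for the population $(T,\rho)$.
\end{theorem}
\begin{proof}
The space $C(T)\times L^1(\rho)$ is separable. Among the catalogs with $p_i\ge0$ on $T$, we can therefore choose a countable family $\mathcal D_i$ whose pairs $(u,p_i)$ are dense. Draw independent types from $\rho$, with empirical measures $\rho^n$. Almost surely, $\rho^n\to\rho$ weakly, and $p_i\rho^n\to p_i\rho$ weakly for every member of every $\mathcal D_i$. Fix such a sample.

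The proof of Theorem~\ref{th:exist} gives, for the population $\rho^n$, a profile in which each leader solves its problem $P_i$. The contracts used are bounded independently of $n$. Along a subsequence, the sets of contracts converge in the Hausdorff metric to catalogs $\cC_i$, and their utility functions converge uniformly on $T$.

Let $s_n$ be a point of the support of $\rho^n$, with $s_n\to s$. Every limit point of the contracts that leader $i$ assigns to $s_n$ is optimal for $s$ in $\cC_i$. Hence $\limsup_n p^n_{is_n}\le p_{is}$. Every $s\in T$ is such a limit, so $p_i\ge0$ and $g_i\ge0$ on $T$. By Skorokhod's representation theorem and Fatou's lemma,
\[
\limsup_n\int g^n_i\,p^n_i\,d\rho^n\le\int g_i\,p_i\,d\rho\enspace.
\]
For a catalog in $\mathcal D_i$, with utility $u'$ and margin $p'$, \eqref{eq:union} gives $\int(u'-r^n_i)_+\,p'\,d\rho^n\le\int g_i^np^n_i\,d\rho^n$. In the limit,
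\[
\int(u'-r_i)_+\,p'\,d\rho\le\int g_i\,p_i\,d\rho\enspace.
\]
By density, this inequality holds for every catalog with $p'\ge0$.

We conclude as in Lemma~\ref{lem:verif}. The reference catalog is the Minkowski average of the rivals' catalogs, with all fees raised by $\kappa$. Its utility is $r_i$, and its margin is nonnegative by \eqref{eq:imit}. Its union with a loss-free deviation has nonnegative margins everywhere. The last inequality, applied to this union, shows that the deviation is not profitable.
\end{proof}

\end{document}
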